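# Optimal Efficient Learning from Manipulable Inputs at Small Stakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal estimates an outcome in $[0,1]$, under squared error, from inputs that agents distort to raise their estimates. An agent's cost is an independent private scalar times an arbitrary type-specific schedule that is bounded away from zero. Suppose the scalar has positive, finite density at zero. We prove that, as the stakes tend to zero, the worst-case ratio between the error of ordinary retraining and that of the optimal committed estimator tends to exactly $9/8$. Beating $9/8$ is NP-hard, even when all costs are known. For a density of order $c^{k-1}$ with $k\ge1$, the best efficiently attainable ratio in this limit is $\frac12\left(\frac{k+2}{k+1}\right)^{k+1}<e/2$, and one reweighting of the training data attains it. At fixed stakes, provided some agents never distort, we characterize the cost distributions for which unrestricted retraining loses only a bounded factor.

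## 1 Introduction

A search engine that is paid per click must estimate how often each ad will be clicked. Some of its inputs, such as the landing page, are controlled by an advertiser who profits from a high estimate. The paper that prompted this one [S] studies this problem with two types of ad and two landing pages. It shows that retraining on distorted data is never optimal, and that the best estimate is a weighted average of $E[y|x]$ and $E[y]$. It assumes that learning converges and leaves the weight to be found by trial.

With many inputs and many ways to distort them, two questions remain. How much does retraining lose, and what is the best learning algorithm? A third landing page already gives the principal a new instrument.

**Example 1** *Half of all ads have click rate 1 and use a good landing page. The rest have click rate 0. A poor ad can copy the good page at cost $5c$ or make a cosmetic change at cost $c$, where $c$ is uniform on $[0,1/q]$ and $q$ is small. Advertisers maximize their estimate minus their cost.*

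*Retraining gives the good page an estimate near 1. It gives the cosmetic page 0, since only poor ads would use it. A fraction of about $q/5$ of poor ads copy, so the squared error per poor ad is about $q/5$.*

*Suppose the principal instead gives the cosmetic page $1/3$. Poor ads now copy when $c<1/6$ and settle for the cosmetic change when $1/6<c<1/3$. The error falls to about $q/6+q/54=\frac{25}{27}\cdot\frac q5$.*

Thus an optimal estimator may reward worthless distortions as decoys. We show that at small stakes the gain from such devices is limited, and that capturing it in the worst case is intractable.

Let the density of the cost scalar behave like $c^{k-1}$ near zero. Define

$$\ell=\frac{k+1}{k+2},\qquad A_k=\frac1{2\ell^{\,k+1}},\qquad \lambda_k=\Big(\frac2{k+2}\Big)^{1/k},\qquad P_k=\frac1{4\lambda_k(1-\lambda_k)}.$$

For $k\ge1$, in the model of Section 2, we determine the following worst-case ratios to the optimal error, in the limit of small stakes.

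| Method | Ratio | $k=1$ | $k\to\infty$ |
|---|---|---|---|
| Ordinary retraining | $P_k$ | $9/8$ | $\sim k/(4\ln k)$ |
| Retraining with weight $1+k/2$ on distorted data and $-k/2$ on undistorted data | $A_k$ | $9/8$ | $e/2$ |
| Best polynomial-time algorithm that knows all costs, unless NP $\subseteq$ BPP | $A_k$ | $9/8$ | $e/2$ |

The upper bounds hold within every convex class of estimators. Stochastic gradient descent attains them on average, whether or not it converges.

Small stakes mean that few agents of each type could profit from distorting. Those few can still overwhelm a rare input and move its estimate almost from 1 to 0. How small the stakes must be depends only on the distribution of the cost scalar and the desired accuracy.

Frankel and Kartik [6] and Ball [2] establish underuse of manipulable data for linear rules. Hardt et al. [7] give near-optimal classifiers for separable costs and prove hardness for general costs. Perdomo et al. [10] bound the gap between a retraining fixed point and the optimum additively. Their bound depends on a strong convexity constant, which degenerates when some inputs are rare. For general responses, fixed points can maximize the loss [8] and can be PPAD-hard to find [1]. Farina and Perdomo [4] compute randomized fixed points efficiently and ask for natural conditions under which stability and optimality coincide. Our results give a sharp approximate answer in this model.

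The plan of proof is borrowed from congestion games. It follows Roughgarden's smoothness method [11], and the reweighting is an analogue of marginal-cost tolls. Paccagnan and Gairing [9] showed in that setting that taxed equilibria match the NP-hardness threshold.

## 2 The Model

An *environment* consists of a finite set $X$ of inputs and a distribution over finitely many types. A type $(\theta,m,d)$ specifies:

- an undistorted input $\theta\in X$;
- an expected outcome $m\in[0,1]$;
- a cost schedule with $d(\theta)=0$ and $d(x)\in[1,\infty]$ for $x\neq\theta$.

Schedules are otherwise arbitrary and may be correlated with $m$. A type is *immobile* if all its distortions have infinite cost.

Each agent also has a cost scalar $c$, independent of his type. Its distribution function $F$ is continuous, with $F(0)=0$ and $F(c)>0$ for $c>0$.

The principal announces an estimation function $f:X\to[0,1]$. The agent reports an input $x_f$ maximizing $\sigma f(x)-c\,d(x)$, with ties broken arbitrarily. Here $\sigma>0$ is the *stake*, and we assume $q=F(\sigma)<1$. The outcome $y\in[0,1]$ has mean $m$ given the type, cost and report. The model of [S] has two inputs and $d=1$ off the diagonal.

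The error of $f$ is

$$L(f)=E[(f(x_f)-m)^2].$$

This is the mean squared error less the irreducible noise, so our upper bounds on ratios also hold for the mean squared error. So do our lower bounds, on taking $y=m$. For a convex class $\mathcal H\subseteq[0,1]^X$, let $\mathrm{OPT}=\inf_{g\in\mathcal H}L(g)$. The class $[0,1]^X$ is called *unrestricted*.

For a weight $w\ge1$, define

$$S_w(f,g)=w\,E[(f(x_f)-y)(f(x_f)-g(x_f))]+(1-w)\,E[(f(\theta)-y)(f(\theta)-g(\theta))].$$

We call $f\in\mathcal H$ *$w$-stable* if $S_w(f,g)\le0$ for every $g\in\mathcal H$. This is the first-order condition for $f$ to be the least squares fit when its own data have weight $w$ and undistorted data have weight $1-w$. A 1-stable function is a *naive equilibrium*. In the unrestricted class, this means that $f(x)=E[y\mid x_f=x]$ at every input in use.

We say that $F$ has *exponent* $k>0$ if it has a density and $F'(c)/c^{k-1}$ has a positive finite limit at zero. Let $\nu$ be the measure $kt^{k-1}dt$ on $(0,\infty)$. The definition gives the following scaling property:

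> (∗) As $s\to0$, the law of $c/s$, divided by $F(s)$, has density $1+o(1)$ with respect to $\nu$, uniformly on bounded intervals.

From now on we measure $c$ in units of $\sigma$. Its distribution function is $F_\sigma(c)=F(\sigma c)$, the agent's payoff is $f(x)-c\,d(x)$, and agents with $c>1$ never distort.

## 3 Results

Section 3.1 compares stable functions with the optimum. Section 3.2 treats learning and computation, and Section 3.3 treats the agents' expenditure.

Given $f$ and $g$, write $x=x_f$ and

$$e=f(x)-m,\quad r=f(\theta)-m,\quad \Delta=e-r,\quad D=d(x),\quad u=\Delta-cD,\quad M=1\{x\ne\theta\}.$$

A star denotes the same quantity when the agent responds to $g$. We write $\|Z\|^2=E[Z^2]$ and $Z_\pm=\max(\pm Z,0)$.

For a fixed type, $\Delta$ and $D$ are nonincreasing step functions of $c$, determined except at finitely many points, and $0\le u\le\Delta$. We use three facts:

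$$u(c)=\int_0^1\Delta(c/a)\,da,\tag{1}$$

$$g(x)-g(\theta)\le u^*(\tau)+\tau D\quad\text{for all }\tau>0,\tag{2}$$

$$e_-M\le r_-\,1\{c\le r_-\}.\tag{3}$$

For (1), the convex function $a\mapsto\max_{x'}[a(f(x')-f(\theta))-c\,d(x')]$ vanishes at 0 and has slope $\Delta(c/a)$. Fact (2) holds because $x$ is available to an agent who faces $g$ with cost scalar $\tau$. For (3), an agent who distorts and remains underestimated has $c\le cD\le\Delta<r_-$.

### 3.1 Estimation Functions

The main inequality holds for all pairs of functions, stable or not. Put $w_k=1+k/2$.

**Proposition 2** *Let $F$ have exponent $k\ge1$ and let $\varepsilon>0$. There is $\sigma_0>0$ such that for each $\sigma\le\sigma_0$ there are constants $C,C'>0$ for which*

$$L(f)\le(P_k+\varepsilon)L(g)+C\,S_1(f,g),\qquad L(f)\le(A_k+\varepsilon)L(g)+C'S_{w_k}(f,g)$$

*in every environment and for all $f,g:X\to[0,1]$. The constants are bounded in terms of $k$.*

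*In particular, in any convex class, naive equilibria have error at most $(P_k+\varepsilon)\mathrm{OPT}$, and $w_k$-stable functions have error at most $(A_k+\varepsilon)\mathrm{OPT}$.*

**Proof.** We compare an agent who faces $f$ at cost $c$ with an agent of the same type who faces $g$ at cost $\lambda c$. The following lemma averages this comparison over $c$. Its integration by parts is the classical identity for Hardy's averaging operator (see [3]).

**Lemma 3** *For every type, $k>0$ and $\lambda\in(0,1)$,*

$$\int\Delta(c)\,[u^*(\lambda c)+\lambda cD(c)]\,d\nu\le\lambda\int\Delta^2d\nu+\gamma\int(\Delta^*)^2d\nu,\qquad \gamma=\frac{\lambda^{-k-1}}{2(k+2)}.$$

*Proof.* Let

$$W(t)=\int_0^1a^k\Delta(at)\,da=t^{-k-1}\int_0^tc^k\Delta(c)\,dc,\qquad h(t)=\Delta^*(\lambda t).$$

By (1) and the substitution $c=at$,

$$\int\Delta(c)u^*(\lambda c)\,d\nu=\int hW\,d\nu,\qquad \int\Delta u\,d\nu=\int\Delta W\,d\nu.$$

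We have $\Delta=(k+1)W+tW'$ almost everywhere, and $t^kW^2$ vanishes at 0 and at $\infty$. Integration by parts gives $\int\Delta W\,d\nu=\frac{k+2}2\int W^2d\nu$.

Since $cD=\Delta-u$, the left side of the lemma equals

$$\lambda\int\Delta^2d\nu+\int\Big(hW-\frac{\lambda(k+2)}2W^2\Big)d\nu.$$

The last integrand is at most $h^2/(2\lambda(k+2))$, and $\int h^2d\nu=\lambda^{-k}\int(\Delta^*)^2d\nu$. ∎

Fix $\lambda\in(0,1)$. Below, $o(1)$ refers to $\sigma\to0$ and is uniform over environments and over $f,g$. Put

$$\Psi=g(x)-g(\theta),\qquad \bar\Psi=M\,[u^*(\lambda c)+\lambda cD],\qquad Q=\|r\|^2+\|\Delta\|^2.$$

By (2), $-M\le\Psi\le\bar\Psi$, and clearly $\bar\Psi\ge0$. By (∗), the law of $c$ on $(0,1]$ is $(1+o(1))q\nu$. Lemma 3 therefore gives

$$E[\Delta\bar\Psi]\le(1+o(1))\big(\lambda\|\Delta\|^2+\gamma\|\Delta^*\|^2\big).\tag{4}$$

Also $\bar\Psi\le M\Delta^*(\lambda c)+\Delta$, so $\|\bar\Psi\|=O(\|\Delta\|+\|\Delta^*\|)$.

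Since $f(x)-g(x)=r-r^*+\Delta-\Psi$,

$$S_w(f,g)=E[r(r-r^*)]+w\,E\big[\Delta^2+\Delta(2r-r^*)-e\Psi\big].$$

Considering the two signs of $e$ gives $e\Psi\le\Delta\bar\Psi+|r|\bar\Psi+e_-M$.

We now bound the cross terms. If $z$ depends only on the type and $Z$ vanishes for $c>1$, independence gives $E|zZ|\le\sqrt q\,\|z\|\|Z\|$. This applies to $\Delta(2r-r^*)$ and to $|r|\bar\Psi$. It also shows that $|L(f)-Q|\le\sqrt q\,Q$, and likewise for $L(g)$ and $Q^*$. Finally, (3) and $k\ge1$ give

$$E[e_-M]\le E[r_-F_\sigma(r_-)]\le(1+o(1))\,q\,\|r\|^2.$$

As $q\to0$, these bounds and (4) yield

$$S_w(f,g)\ge E[r^2-rr^*]+w(1-\lambda)\|\Delta\|^2-w\gamma\|\Delta^*\|^2-o(1)(Q+Q^*).\tag{5}$$

For $w=1$, take $\lambda=\lambda_k$, so that $\gamma=1/(4\lambda)$. Since $rr^*\le\lambda r^2+(r^*)^2/(4\lambda)$, the main terms of (5) are at least $(1-\lambda_k)(Q-P_kQ^*)$.

For $w=w_k$, take $\lambda=\ell$, so that $w(1-\lambda)=1/2$ and $w\gamma=A_k/2$. Since $rr^*\le(r^2+(r^*)^2)/2$ and $A_k\ge1$, the main terms are at least $\frac12(Q-A_kQ^*)$.

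Replacing $Q,Q^*$ by $L(f),L(g)$ and rearranging proves both inequalities. ∎

Neither constant can be improved. The extremal environment is Example 1 with a full range of decoys.

**Proposition 4** *Let $F$ have exponent $k\ge1$, fix any stake, and use the unrestricted class. For every $w\ge1$, the supremum of $L(f)/\mathrm{OPT}$ over environments and $w$-stable $f$ is at least $A_k$. For $w=1$ it is at least $P_k$.*

**Proof.** We use unnormalized masses, which does not affect ratios. Let $X=\{0,1/J,\dots,1\}$. A low type of mass 1 has $\theta=m=0$ and $d(v)=Rv^{1/\ell}$, where $R\ge J^{1/\ell}$. An immobile high type of mass $p$ has $\theta=m=1$.

Let $v_J(t)$ maximize $v-tv^{1/\ell}$ over $X$. Comparison with $v=0$ gives $v_J(t)\le\min(1,t^{-k-1})$. As $J\to\infty$, $v_J(t)$ tends to $\min(1,(\ell/t)^{k+1})$. By dominated convergence,

$$\kappa_J:=\int v_J^2\,d\nu\ \longrightarrow\ \ell^k\Big(1+\frac k{k+2}\Big)=\frac1{A_k}.\tag{6}$$

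Fix $b\in(0,1)$. Let $f(1)=b$ and $f=0$ elsewhere. Low agents report 1 with probability $\pi=F_\sigma(b/R)$. The choice $p=w\pi b/(1-b)$ makes $f$ $w$-stable, with $L(f)=\pi b\,(w(1-b)+b)$.

Compare this with $g(v)=abv$, where $0<a\le1$. A low agent reports $v_J(Rc/(ab))$. By (∗), low agents contribute $(1+o(1))a^{k+2}b^2\kappa_J\pi$ to $L(g)$ as $R\to\infty$. Letting $R$ and then $J$ tend to infinity,

$$\frac{L(g)}{L(f)}\longrightarrow\frac{w(1-ab)^2/(1-b)+a^{k+2}b/A_k}{w(1-b)+b}.\tag{7}$$

Taking $a=1$ and $b\to1$ gives $1/A_k$. This proves the first claim, and the second when $k=1$.

Now let $w=1$, $k>1$ and $\lambda=\lambda_k$. Then $\lambda>1/2$, because $1+k/2<2^k$. Also $\lambda<\ell$, because $\ln(1+k/2)-k\ln\frac{k+2}{k+1}$ vanishes at $k=1$ and has derivative greater than $\frac{k-1}{(k+1)(k+2)}$.

We may therefore take $a=\lambda/\ell$ and $b=(2\lambda-1)/(2\lambda-a)$. Then $1-ab=2\lambda(1-b)$ and $a^{k+2}/A_k=4\lambda(a-\lambda)$. The limit in (7) is

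$$4\lambda^2(1-b)+4\lambda(a-\lambda)b=4\lambda(1-\lambda)=1/P_k.\qquad∎$$

The weighted average $\alpha E[y|x]+(1-\alpha)E[y]$ of [S] cannot beat $P_k$ either, even with the best $\alpha\in[0,1]$ for each environment. To see this, modify the example with $w=1$ in two ways.

First, place a negligible immobile mass with $m=0$ at each decoy. The equilibrium premium $b_\alpha$ on input 1 then solves $b_\alpha(p+F_\sigma(b_\alpha/R))=\alpha p$, so it tends to $b$ as $\alpha\to1$.

Second, add two immobile types of mass $N$, with $m=0$ and $m=1$, at new inputs that nobody else can reach. They add nothing to $L(g)$ when $g$ estimates them exactly. They add at least $N(1-\alpha)^2/2$ to the error of the weighted average. As $N\to\infty$, the best $\alpha$ is forced to 1.

We next drop both the small stakes and the power-law assumption.

**Proposition 5** *Fix $F$ and any stake with $F(\sigma)<1$, and use the unrestricted class. There is a constant $C$ such that $L(f)\le C\cdot\mathrm{OPT}$ for every naive equilibrium of every environment if and only if*

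$$F(c)=O(c)\quad\text{and}\quad F(2c)=O(F(c))\qquad\text{as }c\to0.\tag{8}$$

**Proof.** Assume (8), let $f$ be a naive equilibrium, and fix any $g$. Put $\rho=1-q$ and $\lambda=\sqrt\rho/3$. Constants below depend only on $F$ and $\sigma$. Agents with $c>1$ do not distort, so $\rho\|r^*\|^2\le L(g)$.

Let $c'=\lambda c$ if $c\le1$ and $c'=c$ otherwise, and put $H=e^*_+(c')$. The second part of (8) gives $\Pr[c'\le t]\le CF_\sigma(t)$ for all $t$. Since $e^*_+$ is nonincreasing in the cost, $\|H\|^2\le CL(g)$. By (2),

$$r^*-M\le g(x)-m\le H+\lambda\Delta.\tag{9}$$

We first bound underestimation. Equilibrium gives $E[e\,\phi(x)]=0$ for every function $\phi$. With $z=(g-f)_+$, it follows that

$$\|z(x)\|^2=E[z(x)(g(x)-m)].$$

Where $z(x)>0$ we have $\Delta\le g(x)-m+r_-$, so (9) gives $g(x)-m\le(H+\lambda r_-)/(1-\lambda)$. Hence

$$\sqrt\rho\,\|z(\theta)\|\le\|z(x)\|\le\frac{\|H\|+\lambda\|r_-\|}{1-\lambda}.$$

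Now $r_-\le z(\theta)+|r^*|$ and $\lambda/(1-\lambda)\le\sqrt\rho/2$. Therefore $\|r_-\|^2\le CL(g)$. By (3) and the first part of (8), also $E[e_-M]\le CL(g)$.

Using equilibrium and (9) once more,

$$L(f)=E[e\,(g(x)-m)]\le E[e_+(H+\lambda e_++\lambda r_-)]+E[e_-(|r^*|+M)].$$

Thus $(1-\lambda)L(f)\le C\sqrt{L(f)L(g)}+CL(g)$, which proves sufficiency.

Suppose the second part of (8) fails. Then $\liminf_{t\to0}F_\sigma(bt)/F_\sigma(t)=0$ for every $b\in(0,1)$, since otherwise iteration would restore it. Use the environment of Proposition 4 with $J=w=1$, $a=b$ and $R=b/t$. Direct calculation gives

$$L(g)/L(f)\le4(1-b)+F_\sigma(bt)/F_\sigma(t),$$

which can be made arbitrarily small.

Suppose the first part fails. Take $t<1/3$ and $\pi=F_\sigma(t)$, and use three inputs with one type at each:

| $\theta$ | $m$ | Mass | Available distortion | $f(\theta)$ | $g(\theta)$ |
|---|---|---|---|---|---|
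| 1 | $1-3t$ | $2(1-\pi)/\pi$ | $d(2)=1$ | $1-3t$ | $1-3t$ |
| 2 | $1$ | $1$ | $d(3)=1$ | $1-2t$ | $1-3t$ |
| 3 | $0$ | $\pi t/(1-t)$ | none | $1-t$ | $0$ |

Under $f$, a fraction $\pi$ of each mobile type distorts, and the residuals at each input sum to zero. So $f$ is a naive equilibrium, and $L(f)\ge\pi t(1-t)$. Under $g$ nobody distorts and $L(g)=9t^2$. The ratio is unbounded because $\pi/t$ is. ∎

Sufficiency extends to arbitrarily cheap small distortions, such as quadratic costs, when the costs come from a metric.

**Proposition 6** *Change the model as follows. Let $\sigma=1$ and $d(x)=\operatorname{dist}(\theta,x)^p$ for a metric on $X$ and some $p\ge1$. Let $c=\infty$, meaning that the agent never distorts, with probability $\rho>0$. If (8) holds, every naive equilibrium in the unrestricted class has $L(f)\le C\cdot\mathrm{OPT}$, where $C$ depends only on $F$ and $p$.*

**Proof.** Let $K=2^{p-1}$ and $B=\sup_cF(c)/c$. Fix $g$ and $\lambda\in(0,1)$, and put

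$$\phi(x)=\max_{x'}\big[g(x')-\lambda K\operatorname{dist}(x',x)^p\big],\qquad\tau=\lambda\min(c,1).$$

Since $d(x')\le K(D+\operatorname{dist}(x',x)^p)$ and $\tau D\le\lambda\Delta$,

$$r^*-\lambda KD\le\phi(x)-m\le e^*_+(\tau)+\lambda K\Delta.$$

By (8) and $F(\lambda)>0$, we have $\Pr[\tau\le t]\le C_\lambda F(t)$ for all $t$. Hence $\|e_+^*(\tau)\|^2\le C_\lambda L(g)$.

Fix a type with $r<0$. The costs at which $e<0$ form an interval with some lower endpoint $c_0$. Let $\tilde D=D$ above $c_0$ and $\tilde D=D(c_0+)$ below it. Since $u(c)=\int_c^\infty D$,

$$\int_0^\infty\tilde D\,dc=c_0D(c_0+)+u(c_0)=\Delta(c_0+)\le r_-.$$

As $\tilde D$ is nonincreasing, $\int\tilde D\,dF\le B\int\tilde D\,dc$. Together with $e_-\le r_-$, this gives $E[e_-D]\le B\|r_-\|^2$.

Now use $\Delta\le e_++r_-$, $\rho\|r\|^2\le L(f)$ and $\rho\|r^*\|^2\le L(g)$ to obtain

$$L(f)=E[e(\phi(x)-m)]\le C'_\lambda\sqrt{L(f)L(g)}+\lambda K\big(1+\rho^{-1/2}+B/\rho\big)L(f).$$

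Choose $\lambda$ so that the last coefficient is $1/2$. ∎

### 3.2 Estimation Strategies

We return to the model of Section 2. Because Proposition 2 applies to every $f$, a learner does not need to reach a stable function.

Let $\mathcal H$ consist of functions $f_\beta(x)=\langle\beta,\psi(x)\rangle$ with values in $[0,1]$. Assume $|\psi(x)|\le1$, and let $\beta$ range over a compact convex set of diameter $\Lambda$. The unrestricted class has indicator features and $\Lambda=\sqrt{|X|}$.

*Gradient retraining with weight $w$* runs for $T$ rounds. In round $t$ the principal announces $f_t=f_{\beta_t}$ to a new agent and observes $(x_t,y_t)$. If $w>1$, she also takes an independent undistorted observation $(\theta_t,y_t')$, for example from data gathered before any deployment. She forms

$$G_t=w(f_t(x_t)-y_t)\psi(x_t)+(1-w)(f_t(\theta_t)-y'_t)\psi(\theta_t).$$

She then projects $\beta_t-\eta G_t$ onto the parameter set, with $\eta=\Lambda/((2w-1)\sqrt T)$. For $w=1$, this is ordinary stochastic gradient descent.

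**Proposition 7** *Let $F$ have exponent $k\ge1$, and take $\varepsilon$ and $\sigma\le\sigma_0$ as in Proposition 2. In every environment, gradient retraining with weight $w_k$ satisfies*

$$\frac1T\sum_{t=1}^TE\,L(f_t)\le(A_k+\varepsilon)\,\mathrm{OPT}+O_k\big(\Lambda/\sqrt T\big).$$

*With weight 1, the same holds with $P_k$ in place of $A_k$.*

**Proof.** We use Zinkevich's argument [12]. For every feasible $\beta$,

$$|\beta_{t+1}-\beta|^2\le|\beta_t-\beta|^2-2\eta\langle G_t,\beta_t-\beta\rangle+\eta^2(2w-1)^2.$$

Summing gives $\frac1T\sum_t\langle G_t,\beta_t-\beta\rangle\le(2w-1)\Lambda/\sqrt T$. Given the past, the expectation of the $t$-th inner product is $S_w(f_t,f_\beta)$. Now average Proposition 2 over $t$. ∎

The principal needs to know only $k$, and never observes whether a given agent distorted. We now show that full knowledge of the environment would not improve her worst-case ratio.

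**Proposition 8** *Fix $F$ with exponent $k\ge1$, any stake, and $\varepsilon\in(0,1)$. There is $\zeta>0$ such that, given an environment explicitly, it is NP-hard to find $f$ in the unrestricted class with*

$$L(f)\le(A_k-\varepsilon)\,\mathrm{OPT}+\zeta.$$

**Proof.** Feldman, Guruswami, Raghavendra and Wu [5, Theorem 1.1] prove the following for every constant $\delta>0$. Given labeled Boolean examples of which some monomial labels a fraction $1-\delta$ correctly, it is NP-hard to find a halfspace that labels a fraction $1/2+\delta$ correctly. Negating the labels replaces monomials by disjunctions.

Identify each example with the set $I$ of literals it satisfies. Let $\mu_+$ and $\mu_-$ be the empirical distribution restricted to the positive and the negative examples. We may assume that both total masses lie within $\delta$ of $1/2$. Otherwise a constant halfspace solves the instance.

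*The environment.* The inputs are $o$, $h$, and a decoy $(i,v)$ for each literal $i$ and each $v\in\{1/J,\dots,(J-1)/J\}$. There are three kinds of type, and all unlisted distortions have infinite cost.

- An immobile type of mass 1 has $\theta=h$ and $m=1$.
- Each positive example $I$ gives a type of mass $\mu_+(I)$ with $\theta=o$ and $m=0$. It has $d(h)=R$, and $d(i,v)=Rv^{1/\ell}$ for $i\in I$.
- Each negative example $I$ gives a type of mass $K\mu_-(I)$ with $\theta=o$ and $m=0$. It has $d(i,v)=R$ for $i\in I$.

The parameters $J$, $K\ge1$, $\delta$ and $R\ge J^{1/\ell}$ are constants independent of the instance. The finitely many cost values can be rounded to rationals with an arbitrarily small effect on $\kappa_J$.

Let $\tilde L$ be the error computed with these masses, divided by $F_\sigma(1/R)$. Below, $o(1)$ refers to $R\to\infty$ and is uniform over instances.

*A good function exists.* Let $U$ be the literal set of the promised disjunction. Put $g(o)=0$, $g(h)=1$ and $g(i,v)=v\,1\{i\in U\}$. Per unit of mass, a correctly labeled positive type contributes $\kappa_J+o(1)$, by (∗). A correctly labeled negative type contributes nothing, and a mislabeled type contributes at most 1. Thus

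$$\tilde L(g)\le|\mu_+|\kappa_J+K\delta+o(1).\tag{10}$$

*A good function reveals a good disjunction.* Suppose $f$ meets the guarantee of the proposition. We choose $\zeta$ last, small enough that

$$\tilde L(f)\le(A_k-\varepsilon)\tilde L(g)+\delta.\tag{11}$$

Then $\tilde L(f)$ is bounded as $R\to\infty$. This forces $f(o)=o(1)$ and $f(h)=1-o(1)$.

Put $z_I=\max_{i\in I,\,v}f(i,v)$. A positive agent reports $h$ whenever $Rc<f(h)-\max(z_I,f(o))$. Per unit of mass, his type therefore contributes at least

$$(1-z_I)^k-o(1)\ge1-kz_I-o(1).$$

A negative agent takes his best decoy whenever $Rc<z_I-f(o)$. His type contributes at least $z_I^{k+2}-o(1)$ per unit of mass.

For $s\in[0,1]$, consider the disjunction of the literals $i$ with $\max_vf(i,v)>s$. There are only polynomially many such disjunctions, and each is a halfspace. Suppose none labels a fraction $1/2+\delta$ correctly. Then

$$\mu_+(z_I>s)\le\mu_-(z_I>s)+2\delta\quad\text{for all }s.$$

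Integrating over $s$ gives $\int z\,d\mu_+\le\int z\,d\mu_-+2\delta$. Consequently

$$\tilde L(f)\ge|\mu_+|-2k\delta-\max_{z\ge0}\big(kz-Kz^{k+2}\big)-o(1).\tag{12}$$

By (6), we can choose $J$ with $(A_k-\varepsilon)\kappa_J<1$. The maximum in (12) tends to zero as $K\to\infty$. Choosing $K$ large, then $\delta$ small, then $R$ large makes (10)–(12) contradictory. So one of the disjunctions solves the instance. ∎

**Corollary 9** *Let $F$ have exponent $k\ge1$, let $\varepsilon\in(0,1)$, and let the stake be sufficiently small. In the unrestricted class, gradient retraining with weight $w_k$ returns a function with expected error at most $(A_k+\varepsilon)\mathrm{OPT}+\zeta$, in time polynomial in $|X|$ and $1/\zeta$. Unless NP $\subseteq$ BPP, no algorithm polynomial in the size of the environment and $1/\zeta$ achieves this with $A_k-\varepsilon$.*

*When $k=1$, ordinary stochastic gradient descent attains the same optimal ratio, $9/8$, up to $\varepsilon$.*

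**Proof.** For the upper bounds, return a uniformly random iterate in Proposition 7. For the lower bound, Markov's inequality turns a guarantee in expectation with $A_k-\varepsilon$ into a guarantee with $A_k-\varepsilon/2$ that holds with constant probability. The reduction in Proposition 8 can check its own output, so repetition completes the argument. ∎

### 3.3 Agent Surplus

In [S], moving from the naive equilibrium to the optimum also reduces wasteful distortion. With more inputs, accuracy and waste can rise together.

**Proposition 10** *Suppose $F(c)$ is proportional to $c^k$ on $[0,\sigma]$, with $k\ge1$. Under any $f$, the expected expenditure on distortion, in units of $\sigma$, is*

$$\frac k{k+1}\big(E[f(x_f)]-E[f(\theta)]\big).$$

*In the environments of Proposition 4 with $a=1$, replacing $f$ by $g$ multiplies this expenditure by a factor that tends to $(k+1)\ell^k$.*

**Proof.** By (1), $E[u]=E[\Delta]\int_0^1a^k\,da=E[\Delta]/(k+1)$. The formula follows from $cD=\Delta-u$. In Proposition 4, the ratio of the two values of $E[\Delta]$ tends to

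$$\int\min\big(1,(\ell/t)^{k+1}\big)\,d\nu=(k+1)\ell^k.\qquad∎$$

For $k=1$, the decoys that remove one ninth of the principal's error raise the agents' expenditure by one third.

## 4 Conclusion

When stakes are small and the cost density is positive and finite at zero, ignoring incentives raises the error by at most about one eighth. No efficient algorithm has a better worst-case guarantee, unless NP $\subseteq$ BPP. When the density vanishes like a power at zero, a single correction is again the best efficient response. That correction is a weight on the training data, since shrinking the estimates toward their mean does not improve the worst case.

The sharp upper bounds hold in the limit of small stakes. At fixed stakes we have characterized when the naive ratio is finite, but we have not determined its value.
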